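# A SHORT PROOF OF THE LAMPE–VOSS THEOREM ON REGULARIZED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized total least squares problems can be approached by searching for a root of a real function $g$, defined through the lowest eigenspace of a symmetric matrix pencil. Under a solvability condition, Lampe and Voss [Electron. Trans. Numer. Anal., 31 (2008), pp. 12–24] established six properties of $g$, among them that it is nonincreasing and has at most one root. We prove all six under the same hypotheses from Rayleigh's principle and the compactness of the unit sphere, without perturbation theory or case distinctions. The proof also gives an explicit upper bound for the root, if there is one.

**Key words.** Total least squares, regularization, Rayleigh's principle, smallest eigenvalue.

**AMS subject classifications.** 15A18, 65F15, 65F20, 65F22.

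## 1. Introduction.

Consider a linear model

$$Ax\approx b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\quad m\ge n,$$

in which neither $A$ nor $b$ is known exactly. The total least squares (TLS) problem asks for a correction $[\Delta A,\Delta b]$ of least Frobenius norm, and a vector $x$, such that $(A+\Delta A)x=b+\Delta b$; see [10]. For ill-conditioned data one also imposes $\|Lx\|\le\delta$, with given $L\in\mathbb R^{k\times n}$ and $\delta>0$. This is the regularized total least squares (RTLS) problem.

Golub, Hansen, and O'Leary [4] related RTLS to Tikhonov regularization. Sima, Van Huffel, and Golub [8] treated it by a sequence of quadratic eigenproblems, and Beck, Ben-Tal, and Teboulle [2] by global optimization. Renaut and Guo [7] used linear eigenproblems for

$$B(\theta)=M+\theta N,\qquad M=[A,b]^T[A,b],\qquad N=\begin{bmatrix}L^TL&0\\0&-\delta^2\end{bmatrix}.\tag{1.1}$$

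They adjust $\theta$ until a function $g(\theta)$ vanishes, which measures how far the lowest eigenvector is from satisfying the constraint with equality. The eigenvalue methods are surveyed in [6].

Lampe and Voss [5] extended $g$ to parameters where the smallest eigenvalue is multiple, and their main theorem [5, Theorem 2.5] describes the extended function. Their proof draws on an inertia result from [7], on the limit of the lowest eigenvector as $\theta\to\infty$, and on the continuity of simple eigenvectors. Its longest part is the uniqueness of the root, which compares the eigenpairs at two roots and splits into two cases.

The closest later work that we know is that of Su, Lu, and Bai [9] on general Hermitian pencils. Their results on concavity, analytic eigencurves, and asymptotes [9, Theorems 4.1, 4.2, 4.4, and Proposition 6.2] allow one to identify $g$ with the right derivative of the smallest eigenvalue, and to recover its monotonicity, continuity properties, and limit. This route rests on analytic perturbation theory. Moreover, their criterion for strict concavity, which would give uniqueness of the root, requires that $M$ and $N$ have no common eigenvector. The hypotheses of [5] do not ensure this.

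The proof given here needs neither derivatives nor eigenvector perturbation results. The limit of $g$ is read off from one diagonal entry of $B(\theta)$. The root is unique because every root is a *strict* global maximizer of the smallest eigenvalue, which can be seen from a single eigenvector.

Section 2 contains the theorem, its proof, and an account of which ideas are borrowed. Section 3 draws two consequences for root finding.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal N(L)$ is the null space of $L$, and $\sigma_{\min}(C)=\min_{\|z\|=1}\|Cz\|$.

## 2. Regularized Total Least Squares and the function $g$.

Fix $x$, and put $z=(x^T,-1)^T$ and $r=Ax-b$. A correction is admissible if $[\Delta A,\Delta b]z=-r$. Its Frobenius norm is then at least $\|r\|/\|z\|$, and $-rz^T/\|z\|^2$ attains this bound. Thus a TLS solution $x_{TLS}$ is a minimizer of

$$\phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}=\frac{z^TMz}{z^Tz},\tag{2.1}$$

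and an RTLS solution is a minimizer of $\phi$ subject to $\|Lx\|\le\delta$.

Two assumptions are made in [5]. The first is the solvability condition (cf. [1])

$$\sigma_{\min}([AF,b])<\sigma_{\min}(AF),\tag{2.2}$$

where $F$ has orthonormal columns spanning $\mathcal N(L)$. It is regarded as satisfied if $\mathcal N(L)=\{0\}$. The second says that regularization is needed:

$$\delta<\|Lx_{TLS}\|.\tag{2.3}$$

This is a standing assumption in [5], but it enters only part (i) of the theorem.

DEFINITION 2.1 ([5, Definition 2.4]). *Write $\lambda(\theta)$ for the smallest eigenvalue of $B(\theta)$ and $\mathcal E(\theta)$ for its eigenspace, and set*

$$g(\theta)=\min\{y^TNy:\ y\in\mathcal E(\theta),\ \|y\|=1\}.$$

The only fact about eigenvalues that we use is Rayleigh's principle: for every unit vector $z$,

$$\lambda(\theta)\le z^TB(\theta)z,\quad\text{with equality if and only if } z\in\mathcal E(\theta).\tag{2.4}$$

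THEOREM 2.2 (Lampe and Voss [5, Theorem 2.5]). *Under condition (2.2), the following statements hold for $g:[0,\infty)\to\mathbb R$.*

*(i) If $\sigma_{\min}([A,b])<\sigma_{\min}(A)$ and (2.3) holds, then $g(0)>0$.*

*(ii) $g(\theta)\to-\delta^2$ as $\theta\to\infty$.*

*(iii) $g$ is continuous at each $\theta_0$ for which $\lambda(\theta_0)$ is simple.*

*(iv) $g$ is nonincreasing.*

*(v) If $g(\hat\theta)=0$, then every nonzero $y\in\mathcal E(\hat\theta)$ with $y^TNy=0$ has a nonzero last component.*

*(vi) $g$ vanishes at no more than one point.*

*Proof.* For each $\theta$ choose a unit vector $y_\theta\in\mathcal E(\theta)$ with $y_\theta^TNy_\theta=g(\theta)$. Since $B(\tau)=B(\theta)+(\tau-\theta)N$, (2.4) gives

$$\lambda(\tau)\le y_\theta^TB(\tau)y_\theta=\lambda(\theta)+(\tau-\theta)g(\theta).\tag{2.5}$$

(i): No unit vector $(x^T,0)^T$ lies in $\mathcal E(0)$, because $\|Ax\|^2\ge\sigma_{\min}(A)^2>\lambda(0)$. So $\mathcal E(0)$ is a line, spanned by some $(x^T,-1)^T$. By (2.1) and (2.4), this $x$ is the unique minimizer $x_{TLS}$ of $\phi$. Hence $g(0)=(\|Lx\|^2-\delta^2)/(1+\|x\|^2)>0$.

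(ii): The matrices $N+\delta^2I$ and $M$ are positive semidefinite, and $\lambda(\theta)$ is at most the last diagonal entry of $B(\theta)$. These three facts give, in order,

$$-\delta^2\le g(\theta)\le\frac{\lambda(\theta)}{\theta}\le\frac{\|b\|^2}{\theta}-\delta^2\qquad(\theta>0).\tag{2.6}$$

(iii): Let $y$ be an accumulation point of $y_\theta$ as $\theta\to\theta_0$. By (2.5), $y_\theta^TB(\theta)y_\theta=\lambda(\theta)\le\lambda(\theta_0)+(\theta-\theta_0)g(\theta_0)$. In the limit $y^TB(\theta_0)y\le\lambda(\theta_0)$, so $y=\pm y_{\theta_0}$ by (2.4) and simplicity. As the unit sphere is compact, $g(\theta)=y_\theta^TNy_\theta\to g(\theta_0)$.

(iv): The sum of (2.5) and its counterpart with $\theta$ and $\tau$ exchanged is $0\le(\tau-\theta)(g(\theta)-g(\tau))$.

(v): Suppose that $y=(x^T,0)^T$, scaled so that $\|x\|=1$. Then $\|Lx\|^2=y^TNy=0$, so $\lambda(\hat\theta)=\|Ax\|^2\ge\sigma_{\min}(AF)^2$. But on $\mathcal N(L)\times\mathbb R$ we have $z^TNz\le0$, and thus $z^TB(\hat\theta)z\le\|[A,b]z\|^2$. Minimizing over the unit vectors of this subspace gives $\lambda(\hat\theta)\le\sigma_{\min}([AF,b])^2$, contrary to (2.2).

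(vi): Let $g(\theta)=0$ and $\tau\ne\theta$. By (2.5), $\lambda(\tau)\le\lambda(\theta)$. By (2.4), equality would give $B(\tau)y_\theta=\lambda(\theta)y_\theta=B(\theta)y_\theta$, that is, $Ny_\theta=0$. But the last component of $Ny_\theta$ is nonzero by (v) and $\delta>0$. So every root of $g$ is a strict global maximizer of $\lambda$, and there is at most one such point. ☐

REMARK 2.3. Parts (i), (iv), and (v) are condensed forms of the arguments in [5]. Inequality (2.5) is the familiar supporting line inequality for the concave function $\lambda$. The simplification lies in the other three parts.

- In (ii), the chain (2.6) replaces both the inertia result and the convergence of the eigenvector, and it supplies a rate. It is modeled on the usual estimate for penalty methods, with penalty matrix $N+\delta^2I$.
- In (iii), the standard compactness argument for parameter dependent minimizers replaces the perturbation theory of simple eigenpairs.
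- In (vi), one root and one vector suffice. There is no need to match the eigenvalues at two roots, to rescale two eigenvectors, or to ask whether they coincide.

The device of comparing two eigenvalue equations for the same vector is not new. It appears at the end of the proof in [5] and in the proof of [9, Theorem 4.1]. Its geometric counterpart is Donoghue's theorem [3] that a corner of the numerical range of a matrix is an eigenvalue.

The proof of (vi) makes (2.5) strict only at a root. The following data, taken from [5, Example 2.3], show that strictness may fail elsewhere, so that (vi) cannot be obtained from strict concavity of $\lambda$.

EXAMPLE 2.4. Take

$$A=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\\sqrt3\end{bmatrix},\qquad L=\begin{bmatrix}\sqrt2&0\\0&1\end{bmatrix},\qquad\delta=1.$$

Here $\mathcal N(L)=\{0\}$, so Theorem 2.2 applies. The vector $(0,1,0)^T$ is an eigenvector of both $M$ and $N$, and

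$$B(\theta)-(1+\theta)I=\begin{bmatrix}\theta&0&1\\0&0&0\\1&0&3-2\theta\end{bmatrix}$$

is singular and positive semidefinite for $1/2\le\theta\le1$. Hence $\lambda(\theta)=1+\theta$ on this interval.

## 3. Root finding.

The enclosing method of [5] starts from an interval on which $g$ changes sign, found by repeatedly rescaling a trial parameter. Estimate (2.6) provides a right endpoint in advance, since $g(\theta)<0$ for all $\theta>\|b\|^2/\delta^2$. We record this together with a direct proof of the observation in [5] that a root yields an RTLS solution.

COROLLARY 3.1. *Assume (2.2), and let $\hat\theta\ge0$ be a root of $g$. Then $\hat\theta\le\|b\|^2/\delta^2$, and $y_{\hat\theta}$ is a multiple of $(\hat x^T,-1)^T$, where $\hat x$ solves the RTLS problem.*

*Proof.* The bound follows from (2.6). The vector $\hat x$ exists by Theorem 2.2(v), and $g(\hat\theta)=0$ means that $\|L\hat x\|=\delta$. For every $x$ with $\|Lx\|\le\delta$, (2.4) gives

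$$\phi(\hat x)=\lambda(\hat\theta)\le\phi(x)+\hat\theta\,\frac{\|Lx\|^2-\delta^2}{1+\|x\|^2}\le\phi(x).\qquad ☐$$

For general $L$ there may be no root, because $g$ can jump across zero where $\lambda(\theta)$ is multiple [5, Example 2.8]. For $L=I$, under the hypotheses below, Lampe and Voss exclude such a jump by constructing a basis of the multiple eigenspace [5, Theorem 2.6]. Inequality (2.5) shows that the smallest eigenvalue is in fact never multiple on $[0,\infty)$.

THEOREM 3.2. *Let $L=I$, $\sigma_{\min}([A,b])<\sigma_{\min}(A)$, and $\delta<\|x_{TLS}\|$. Then $\lambda(\theta)$ is simple for every $\theta\ge0$. The function $g$ is continuous on $[0,\infty)$ and has exactly one root there, which lies in $(0,\|b\|^2/\delta^2]$.*

*Proof.* Since $L=I$, we have $g(0)\le1$. For $\theta\ge0$ and any unit vector $z=(x^T,0)^T$, (2.5) yields

$$\lambda(\theta)\le\lambda(0)+\theta<\sigma_{\min}(A)^2+\theta\le z^TB(\theta)z.$$

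Thus $\mathcal E(\theta)$ meets the hyperplane $\mathbb R^n\times\{0\}$ only at the origin, and so has dimension one. Condition (2.2) holds because $\mathcal N(L)=\{0\}$. By Theorem 2.2, $g$ is continuous, is positive at $0$, has a negative limit, and has at most one root. It therefore has exactly one, and Corollary 3.1 gives the bound. ☐

## 4. Conclusions.

Under the hypotheses of Lampe and Voss, all six properties of $g$ follow by inserting suitable test vectors into Rayleigh's principle, with one compactness argument for continuity. The solvability condition is used once, in part (v), and through it a root of $g$ becomes the strict maximizer of the smallest eigenvalue. The same inequalities bound any root by $\|b\|^2/\delta^2$. For $L=I$ and $\sigma_{\min}([A,b])<\sigma_{\min}(A)$, they also show that the smallest eigenvalue is simple for all $\theta\ge0$.

## REFERENCES

[1] A. BECK AND A. BEN-TAL, *On the solution of the Tikhonov regularization of the total least squares problem*, SIAM J. Optim., 17 (2006), pp. 98–118.

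[2] A. BECK, A. BEN-TAL, AND M. TEBOULLE, *Finding a global optimal solution for a quadratically constrained fractional quadratic problem with applications to the regularized total least squares problem*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 425–445.

[3] W.F. DONOGHUE, JR., *On the numerical range of a bounded operator*, Michigan Math. J., 4 (1957), pp. 261–263.

[4] G.H. GOLUB, P.C. HANSEN, AND D.P. O'LEARY, *Tikhonov regularization and total least squares*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 185–194.

[5] J. LAMPE AND H. VOSS, *A fast algorithm for solving regularized total least squares problems*, Electron. Trans. Numer. Anal., 31 (2008), pp. 12–24.

[6] ———, *Solving regularized total least squares problems based on eigenproblems*, Taiwanese J. Math., 14 (2010), pp. 885–909.

[7] R. RENAUT AND H. GUO, *Efficient algorithms for solution of regularized total least squares*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 457–476.

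[8] D. SIMA, S. VAN HUFFEL, AND G.H. GOLUB, *Regularized total least squares based on quadratic eigenvalue problem solvers*, BIT, 44 (2004), pp. 793–812.

[9] Y. SU, T. LU, AND Z. BAI, *2D eigenvalue problems I: Existence and number of solutions*, preprint, arXiv:1911.08109, version of November 2019.

[10] S. VAN HUFFEL AND J. VANDEWALLE, *The Total Least Squares Problem: Computational Aspects and Analysis*, vol. 9 of Frontiers in Applied Mathematics, SIAM, Philadelphia, 1991.
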